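\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{myassump}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\proj}{proj}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ths}{\boldsymbol{\theta}^\ast}
\newcommand{\vth}{\boldsymbol{\vartheta}}

\begin{document}

\begin{center}
{\bf\LARGE The optimal mean square error constant for consensus+innovations estimation under\\[3pt] correlated heavy-tailed noises}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study distributed recursive estimation when the sensing and communication noises are heavy-tailed and mutually correlated. For this problem, Vukovic, Jakovetic, Bajovic and Kar proved a mean squared error (MSE) rate $O(t^{-\kappa})$ with $\kappa<1$, and asked whether an optimal asymptotic covariance is attainable. We construct a consensus+innovations estimator whose error matrix at every agent is $(\m S^\star+o(1))/t$, where $\m S^\star$ is given by a variational formula. The estimator broadcasts one parameter-sized vector per time step and does not know the noise law. That law is symmetric, and needs neither moments nor a density. For independent sensing noises the estimator attains the centralized Cram\'er--Rao bound, and it can go below that bound by exploiting correlation with the link noises. Under nondegeneracy conditions, we prove that no distributed estimator whose messages converge to the parameter has a smaller MSE constant, except on a null set of parameters. In particular, for some dependent sensing noises, all such estimators miss the centralized bound.
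\end{abstract}

\section{Introduction}
This paper concerns a network of agents that estimate a fixed vector $\ths\in\R^M$ from streams of noisy scalar measurements. In a \emph{consensus+innovations} estimator \cite{KMR}, an agent repeatedly corrects its iterate with two terms. One comes from the messages of its neighbors, and the other from its newest measurement.

When links add no noise, such estimators can match the asymptotic covariance of a fusion center \cite{KMP,KM}. When links add noise of finite variance, asymptotic normality is known \cite{KMR,Lei}, but the link noise enters the limiting covariance.

Interference in dense wireless networks produces noise of infinite variance, which may affect sensors and receivers at the same time. Reference \cite{JV} treats heavy-tailed link noise. The closest work to ours is \cite{VJBK}, where both noises are heavy-tailed and may be correlated. Its authors place a bounded nonlinearity in each of the two terms. They prove almost sure (a.s.) convergence, asymptotic normality, and the MSE rate $O(t^{-\kappa})$ for some $\kappa\in(0,1)$ \cite[Theorem 3]{VJBK}. They leave open whether an optimal covariance can be reached, and they expect that this would require known noise densities. Later work examines how the covariance of that estimator depends on the topology \cite{BJKV}, and extends the approach to distributed optimization \cite{Vopt}. For a single agent, \cite{Arm} improves the MSE rate of nonlinear stochastic gradient descent to $O(t^{-1+\varepsilon})$, and notes that an asymptotic $O(1/t)$ bound can also be derived.

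Three questions remain after these works. 1) What is the smallest constant in a $1/t$ law for the distributed MSE? 2) Can it be attained without knowing the noise law? 3) How does correlation between the noises change it?

\textbf{Contributions}. We define a matrix $\m S^\star$ as the least covariance of an estimating function that is a sum of local terms, one per agent. We give a new recursive estimator with
\[
t\,\E[(\m x_i^t-\ths)(\m x_i^t-\ths)^\top]\to\m S^\star\quad\text{at every agent } i
\]
(Theorem~\ref{th:mse}). It uses the same links and message size as the estimator of \cite{VJBK}, under weaker assumptions. In the model of \cite{VJBK} it attains the centralized Cram\'er--Rao bound with unknown densities, which answers the question raised there. We then prove a matching lower bound (Theorem~\ref{th:low}). The bound allows correlation across agents, arbitrary interaction, unlimited memory, and full knowledge of the noise law. All results are asymptotic.

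Several ingredients come from earlier work. Adaptation to an unknown symmetric law goes back to \cite{Stone}; we use a growing family of moment conditions \cite{Newey}, fitted by score matching \cite{Hyv}. We also use iterate averaging \cite{PJ}, a consensus step that is faster than the innovation step \cite{KMP}, robust average consensus \cite{Das}, and a Lyapunov function in the spirit of \cite{GP}. Phase and modulo encodings appear in \cite{TN,Lu}. The principle that zero-rate communication retains only marginal statistics is due to Amari \cite{Amari}, for finite alphabets and non-interactive encoders. Lemma~\ref{lem:two} is a second-moment relative of the bounds on interactive correlation estimation in \cite{HLPS}.

\textbf{Paper organization}. Section~\ref{sec:model} gives the model and defines $\m S^\star$. Section~\ref{sec:alg} describes the estimator, and Section~\ref{sec:theory} contains the theorems and their proofs. Section~\ref{sec:ex} works out examples and Section~\ref{sec:con} concludes. Auxiliary arguments are in the Appendix.

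\textbf{Notation}. Vectors and matrices are in boldface. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\otimes$, $\odot$ for the Kronecker and entrywise products. Scalar functions act entrywise, and $\partial_1$ is the derivative in the first coordinate. For $\m e=(\m e_1,\dots,\m e_N)\in\R^{MN}$, let $\bar{\m e}=\frac1N\sum_i\m e_i$ and $\m e_\perp=\m e-\m 1\otimes\bar{\m e}$. Mutual information, in nats, is denoted by $I(\cdot\,;\cdot)$.

\section{Problem model and basic assumptions}\label{sec:model}
There are $N\ge2$ agents on a graph with Laplacian $\m L$, and $\Omega_i$ is the set of neighbors of agent $i$. In time slot $t=0,1,\dots$, agent $i$ broadcasts a vector $\m u_i^t\in\R^M$ and obtains
\begin{equation}\label{eq:model}
z_i^t=\m h_i^\top\ths+n_i^t,\qquad \m y_{ij}^t=\m u_j^t-\bs\xi_{ij}^t,\quad j\in\Omega_i .
\end{equation}
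A \emph{distributed estimator} specifies the message $\m u_i^t$ and the estimate $\m x_i^t$ as Borel functions of what agent $i$ obtained before slot $t$. The estimator of \cite{VJBK} is of this form, with $\m u_i^t=\m x_i^t$.

\begin{myassump}\label{as:net}\textbf{Network and observability:}
\begin{enumerate}
\item The graph is fixed, simple, undirected and connected;
\item $\sum_i\m h_i\m h_i^\top\succ0$.
\end{enumerate}
\end{myassump}

The noise at an agent's receiver may carry information about the sensing noises. Let $\m P_i$ select those entries of $(\bs\xi_{ij}^t)_{j\in\Omega_i}$ that agent $i$ will try to exploit. It may select all of them or none. Put
\[
\m w_i^t=\big(n_i^t,\ \m P_i(\bs\xi_{ij}^t)_{j\in\Omega_i}\big),\qquad \m w^t=(\m w_1^t,\dots,\m w_N^t).
\]
We omit $t$ when referring to a generic sample.

\begin{myassump}\label{as:noise}\textbf{Noises:}
\begin{enumerate}
\item The collection of all noises in slot $t$ is independent and identically distributed (i.i.d.) over $t$;
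\item All entries of all vectors $\bs\xi_{ij}$ have the same symmetric law;
\item The vectors $\m w$ and $-\m w$ have the same law.
\end{enumerate}
\end{myassump}

\begin{remark}
In \cite{VJBK} the $n_i$ are independent and symmetric. If nothing is selected, condition 3 then holds for any dependence between sensing and link noises, so the model of \cite{VJBK} is covered. Connectivity is used there through $\lambda_2(\m L)>0$. We do not need its assumptions of finite first moments, densities that are positive near zero, or independence across links.
\end{remark}

Consider functions $\m F(\m w)=\sum_i\m F_i(\m w_i)$, where each $\m F_i$ is $\R^M$-valued and bounded, with a bounded continuous derivative. Let $\mathcal C$ be the set of those that satisfy
\[
\mathcal D(\m F):=\sum_i\E[\partial_1\m F_i(\m w_i)]\,\m h_i^\top=\m I .
\]
This set is convex. It is nonempty because $\mathcal D(\sum_i\m h_i\tanh n_i)\succ0$. Let $\bs\chi$ be the element of least norm in the closure $\overline{\mathcal C}$ of $\mathcal C$ in $L^2$, and define
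\begin{equation}\label{eq:S}
\m S^\star=\E[\bs\chi(\m w)\bs\chi(\m w)^\top],\qquad\text{so that}\qquad \Tr\m S^\star=\inf_{\m F\in\mathcal C}\E\|\m F(\m w)\|^2<\infty .
\end{equation}
Adding constants preserves $\mathcal C$, so $\E\bs\chi=\m 0$. Selecting more entries cannot increase $\Tr\m S^\star$.

\begin{remark}\label{rem:CR}
Say that $\m w$ has \emph{finite Fisher information} if it has a density $p$ such that $\sqrt p$ has square-integrable weak derivatives in $n_1,\dots,n_N$. In that case let $\bs\psi=-\sum_i\m h_i\,\partial_{n_i}p/p$ and $\m J=\E[\bs\psi\bs\psi^\top]$. Integration by parts gives $\mathcal D(\m F)=\E[\m F\bs\psi^\top]$, with two consequences.

(a) The set $\overline{\mathcal C}$ contains every $\m f=\sum_i\m f_i(\m w_i)$ with $\m f_i\in L^2$ and $\E[\m f\bs\psi^\top]=\m I$. Indeed, approximate each $\m f_i$ by smooth compactly supported functions, and multiply their sum $\m F$ by $\mathcal D(\m F)^{-1}\to\m I$.

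(b) Every $\m f\in L^2$ with $\E[\m f\bs\psi^\top]=\m I$ satisfies $\E[\m f\m f^\top]\succeq\m J^{-1}$, with equality for $\m f=\m J^{-1}\bs\psi$. Hence $\m S^\star\succeq\m J^{-1}$. Equality holds if the score is \emph{additive}, meaning that $\bs\psi=\sum_i\bs\psi_i(\m w_i)$ with $\bs\psi_i\in L^2$.

The score is additive when the $\m w_i$ are independent. In the model of \cite{VJBK}, with nothing selected and a sensing density of finite Fisher information $J_{\rm o}$, we get $\m S^\star=(J_{\rm o}\sum_i\m h_i\m h_i^\top)^{-1}$. This is the centralized Cram\'er--Rao bound.
\end{remark}

\section{Proposed algorithm}\label{sec:alg}
Time is divided into consecutive epochs $k=6,7,\dots$ of lengths $T=2^k$. Epoch $k$ uses the parameters
\begin{gather*}
\alpha=k^2/T,\qquad \nu=T^{-0.45},\qquad \delta=T^{-0.1},\qquad \mu=T^{-0.2},\qquad \lambda=k^{-1/2},\\
\gamma=T^{-0.9},\qquad r=T^{-0.44},\qquad \epsilon=T^{-0.3}.
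\end{gather*}
Agent $i$ fixes an enumeration $\bs\omega_1,\bs\omega_2,\dots$ of the rational vectors with the dimension of $\m w_i$. Its feature map in epoch $k$ is
\[
\m g_i(\m w_i)=\big(2^{-l}(1+\|\bs\omega_l\|)^{-2}\sin(\bs\omega_l^\top\m w_i)\big)_{l=1}^k .
\]
This map is odd, and it and its first two derivatives have norm at most one. For a trial value $\m v$ of the parameter, the agent can compute the residual
\[
\hat{\m w}_i^t(\m v)=\big(z_i^t-\m h_i^\top\m v,\ \m P_i(\m v-\m y_{ij}^t)_{j\in\Omega_i}\big).
\]
Each epoch has three stages.

\emph{Stage 1: pilot estimate.} Agent $i$ keeps a vector $\m c_i$, which has an arbitrary deterministic initial value and is carried over between epochs. For $\lceil T/k\rceil$ slots it broadcasts $\m c_i$ and runs the recursion of \cite{VJBK}:
\begin{equation}\label{eq:pilot}
\m c_i\leftarrow\m c_i-\alpha\Big(\sum_{j\in\Omega_i}\tanh(\m c_i-\m y_{ij}^t)-\m h_i\tanh(z_i^t-\m h_i^\top\m c_i)\Big).
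\end{equation}
The vector $\m c_i$ then stays fixed until the next epoch.

\emph{Stage 2: learning the nonlinearity.} Starting from $\m K_i=\m 0\in\R^{M\times k}$, the agents perform $\lceil T^{1/4}\rceil$ rounds. In the first slot $t$ of a round, agent $i$ broadcasts $\m c_i$ and stores $\hat{\m w}_i=\hat{\m w}_i^t(\m c_i)$. It sets $\m u_i=\m c_i+\delta\m K_i\m g_i(\hat{\m w}_i)$. In each of the next $\lceil T^{1/2}\rceil$ slots it broadcasts $\m u_i$ and updates
\begin{equation}\label{eq:avg}
\m u_i\leftarrow\m u_i-\nu\sum_{j\in\Omega_i}\tanh(\m u_i-\m y_{ij}^t).
\end{equation}
It ends the round by computing $\m s_i=(\m u_i-\m c_i)/\delta$ and
\begin{equation}\label{eq:learn}
\m K_i\leftarrow\proj_{\{\|\cdot\|_F\le k\}}\Big[(1-\mu\lambda)\m K_i+\mu\big(\m h_i\,\partial_1\m g_i(\hat{\m w}_i)^\top-\m s_i\,\m g_i(\hat{\m w}_i)^\top\big)\Big].
\end{equation}

\emph{Stage 3: consensus+innovations.} The rest of the epoch is divided into frames of four slots. In the at most three slots left over, agent $i$ broadcasts $\m c_i$. The agent starts from $\m v_i=\m c_i$, holds $\m v_i$ fixed during a frame, and broadcasts
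\begin{equation}\label{eq:msg}
\m u_i^t=\m v_i+\epsilon\cos\big(\m v_i/r+\tfrac{\pi t}{2}\m 1\big).
\end{equation}
At the end of the frame it updates
\begin{equation}\label{eq:main}
\m v_i\leftarrow\proj_{\{\|\cdot-\m c_i\|\le r\}}\Big[\m v_i+\frac\gamma4\sum_{t\in\text{frame}}\Big(\frac1k\sum_{j\in\Omega_i}\sin\big(\m v_i/r+\tfrac{\pi t}{2}\m 1\big)\odot\tanh(\m v_i-\m y_{ij}^t)+\m K_i\m g_i(\hat{\m w}_i^t(\m v_i))\Big)\Big].
\end{equation}

The estimate $\m x_i^t$ is the average of the values that $\m v_i$ held in all frames, of all epochs, completed before slot $t$. Until a frame has been completed, $\m x_i^t=\m c_i$.

The oscillation in \eqref{eq:msg} has vanishing amplitude $\epsilon$, but its sensitivity $\epsilon/r$ to the iterate diverges. This permits the small weight $1/k$ in \eqref{eq:main}, which suppresses the link noise while the pull towards agreement remains strong. An agent needs only its own $\m h_i$, its incoming links and the slot counter, and it stores $O(\log t)$ numbers. The exponents were chosen to keep the proofs short.

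\section{Theoretical results}\label{sec:theory}
Subsection~\ref{sub:set} prepares two tools. Subsection~\ref{sub:as} proves consistency, Subsection~\ref{sub:mse} finds the exact MSE, and Subsection~\ref{sub:low} proves the lower bound.

\subsection{Setting up analysis}\label{sub:set}
Assumptions~\ref{as:net} and~\ref{as:noise} hold throughout. Positive constants $c,C$ may change between lines. They may depend on the model, the initial point and a moment order $q$, but not on $k$ or $t$. Claims about epoch $k$ are made for all sufficiently large $k$. Every iterate in a fixed epoch is bounded, so the earlier epochs do not affect the limits.

Let $\varphi_{\rm c}(x)=\E\tanh(x+[\bs\xi_{ij}]_\ell)$ and $\varphi_i(x)=\E\tanh(x+n_i)$. Each of these functions is odd, with a positive first derivative and a bounded second derivative. Hence each satisfies
\begin{equation}\label{eq:phi}
x\varphi(x)\ge c\min\{|x|,x^2\}.
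\end{equation}
The next lemma, proved in Appendix B, handles drifts of this kind.

\begin{lemma}\label{lem:lyap}
Let $\m e^{s+1}=\m e^s-\eta\,\m a^s$ be adapted to a filtration $\{\mathcal F_s\}$. Suppose that $\|\m a^s\|\le C$ and $\langle\m e^s,\E[\m a^s|\mathcal F_s]\rangle\ge c\min\{\|\m e^s\|,\|\m e^s\|^2\}$. Put $U(\m e)=\cosh\|\m e\|-1\ge\|\m e\|^2/2$. For each integer $q\ge1$ there are $c',C'>0$ such that, for all small $\eta>0$ and all $s$,
\[
\E U(\m e^s)^q\le e^{-c'\eta s}\,\E U(\m e^0)^q+C'\eta^q .
\]
\end{lemma}

We now identify the target of Stage 2. Stack the $\m g_i(\m w_i)$ into $\m g(\m w)\in\R^{Nk}$, and let
\begin{gather*}
\m K=[\m K_1,\dots,\m K_N],\qquad \m B(\m w)=[\m h_1\partial_1\m g_1(\m w_1)^\top,\dots,\m h_N\partial_1\m g_N(\m w_N)^\top],\qquad \m B=\E\m B(\m w),\\
\bs\Gamma=\tfrac1N\E[\m g\m g^\top],\qquad \m K^\star=\m B(\bs\Gamma+\lambda\m I)^{-1},\qquad \m A^\star=\m K^\star\m B^\top .
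\end{gather*}
Then $\mathcal D(\m K\m g)=\m K\m B^\top$, $\bs\Gamma\preceq\m I$, $\|\m B\|_F\le C$ and $\|\m K^\star\|_F\le C\sqrt k$. Appendix C proves the following.

\begin{lemma}\label{lem:app}
We have $\m A^\star\succeq c\m I$, and $\bs\chi_k:=(\m A^\star)^{-1}\m K^\star\m g$ converges to $\bs\chi$ in $L^2$ as $k\to\infty$.
\end{lemma}

\subsection{Almost sure convergence}\label{sub:as}
\begin{theorem}[Almost sure convergence]\label{th:as}
Under Assumptions~\ref{as:net} and~\ref{as:noise}, the estimator of Section~\ref{sec:alg} satisfies $\m x_i^t\to\ths$ a.s.\ and $\E\|\m u_i^t-\ths\|^2\to0$ for every agent $i$.
\end{theorem}

Thus the messages remain consistent estimates of $\ths$, and the limiting transmit power is the same as in \cite{VJBK}.

\begin{proof}
Let $\m e=\m c-\m 1\otimes\ths$. Stack the brackets in \eqref{eq:pilot} into one bounded vector. By symmetry of the noises, the inner product of its conditional mean with $\m e$ is
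\[
\sum_{\text{links }\{i,j\}}(\m e_i-\m e_j)^\top\varphi_{\rm c}(\m e_i-\m e_j)+\sum_i\m h_i^\top\m e_i\,\varphi_i(\m h_i^\top\m e_i).
\]
By Assumption~\ref{as:net}, the largest of the numbers $|[\m e_i-\m e_j]_\ell|$ and $|\m h_i^\top\m e_i|$ occurring here is a norm of $\m e$. So \eqref{eq:phi} gives the hypothesis of Lemma~\ref{lem:lyap}.

Let $b_k$ be the value of $\alpha^{-q}\E U(\m e)^q$ at the start of epoch $k$. The step $\alpha$ decreases by a factor of at most two between epochs, so $b_{k+1}\le2^q(e^{-ck}b_k+C)$. Hence $\{b_k\}$ is bounded. A second use of the lemma shows that, throughout epoch $k$,
\begin{equation}\label{eq:pm}
\E\|\m c-\m 1\otimes\ths\|^{2q}\le C(k^2/T)^q .
\end{equation}
The right side is summable in $k$, so the outputs of Stage 1 converge to $\ths$ a.s. Since $\|\m v_i-\m c_i\|\le r\to0$, so do the $\m v_i$ and their averages $\m x_i^t$.

Outside recursion \eqref{eq:avg}, messages lie within $r+\sqrt M\epsilon$ of $\m c_i$. In \eqref{eq:avg}, the mean increment has nonpositive inner product with $\m u-\m 1\otimes\ths$, so one step adds at most $C\nu^2$ to $\E\|\m u-\m 1\otimes\ths\|^2$. This quantity therefore stays below $C(k^2/T+\delta^2k^2+\nu^2T^{1/2})\to0$.
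\end{proof}

\subsection{Asymptotic normality and mean squared error convergence}\label{sub:mse}
The following is our main result.

\begin{theorem}[Exact MSE]\label{th:mse}
Under Assumptions~\ref{as:net} and~\ref{as:noise}, for every $\ths$ and every agent $i$, the estimator of Section~\ref{sec:alg} satisfies
\begin{equation}\label{eq:exp}
\E\Big\|\m x_i^t-\ths-\frac1t\sum_{s<t}\bs\chi(\m w^s)\Big\|^2=o(1/t).
\end{equation}
Consequently,
\[
t\,\E[(\m x_i^t-\ths)(\m x_i^t-\ths)^\top]\to\m S^\star\qquad\text{and}\qquad\sqrt t\,(\m x_i^t-\ths)\Rightarrow\mathcal N(\m 0,\m S^\star).
\]
\end{theorem}

\begin{remark}
Remark 7 of \cite{VJBK} argues against a $1/t$ rate by taking a supremum over all admissible noise densities. Theorem~\ref{th:mse} concerns each fixed law, as does Theorem 3 of \cite{VJBK}, so there is no conflict.
\end{remark}

\textbf{Setting up the proof.} We show that Stage 2 finds $\m K^\star$, that \eqref{eq:main} is nearly linear close to $\ths$, and that its iterates stay close to $\ths$ and much closer to each other.

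\begin{lemma}\label{lem:learn}
The output of Stage 2 satisfies $\PP(\|\m K-\m K^\star\|_F>1/k)\le CT^{-0.18}$.
\end{lemma}
\begin{proof}
By \eqref{eq:pm} with $q=2$, the event $\|\m c-\m 1\otimes\ths\|>r$ has probability at most $Ck^4T^{-0.24}$. We condition on a history up to the end of Stage 1 that lies outside this event.

Consider one round, and condition also on everything up to and including its first slot. Because $\varphi_{\rm c}$ is odd, the average $\bar{\m u}$ in \eqref{eq:avg} is a martingale. Its increments are at most $C\nu$, and it starts at $\bar{\m c}+\frac\delta N\m K\m g(\hat{\m w})$. The process $\m u_\perp$ starts in the unit ball. It satisfies the hypothesis of Lemma~\ref{lem:lyap} by \eqref{eq:phi} and connectivity. At the end of the round, therefore,
\[
\E\big\|\m s_i-\tfrac1N\m K\m g(\hat{\m w})\big\|^2\le C\delta^{-2}\big(r^2+\nu^2T^{1/2}+e^{-cT^{0.05}}+\nu\big)\le CT^{-0.2}.
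\]
Let $\m w$ be the noise in the first slot of the round, so that $\|\hat{\m w}-\m w\|\le Cr$. Before projection, \eqref{eq:learn} reads
\[
\m K+\mu\big[\m B(\m w)-\m K\big(\lambda\m I+\tfrac1N\m g(\m w)\m g(\m w)^\top\big)\big]+\mu\m R,\qquad \E\|\m R\|_F^2\le C(T^{-0.2}+k^2r^2)\le CT^{-0.2}.
\]
The square bracket has norm at most $Ck$. Given the earlier rounds, its mean is $-(\m K-\m K^\star)(\bs\Gamma+\lambda\m I)$. The projection does not increase the distance to $\m K^\star$, since $\|\m K^\star\|_F\le k$. By Young's inequality, the value $d_n$ of $\E\|\m K-\m K^\star\|_F^2$ after $n$ rounds obeys
\[
d_{n+1}\le(1-\mu\lambda)d_n+C\mu\big(T^{-0.2}/\lambda+\mu k^2\big).
\]
Its final value is at most $Ck\exp(-T^{0.05}/\sqrt k)+Ck^3T^{-0.2}$. Markov's inequality completes the proof.
\end{proof}

Number the frames of the epoch by $m=0,\dots,m_1-1$. Let $\m e^m$ be the value of $\m v-\m 1\otimes\ths$ after $m$ updates, and let $\E_m$ denote expectation given the history before frame $m$. Define a stopping time $\tau$ as follows. If $\|\m K-\m K^\star\|_F>1/k$, put $\tau=0$. Otherwise, $\tau$ is the first $m$ with $\|\m e^m\|>r/3$, capped at $m_1$.

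Let $\m D$ be block diagonal with blocks $\m K_i\E[\partial_1\m g_i(\m w_i)]\m h_i^\top$. Then $\|\m D\|\le Ck$, and the blocks sum to $\m A=\m K\m B^\top$. On $\{\tau>0\}$ we have $\|\m A-\m A^\star\|\le C/k$, so Lemma~\ref{lem:app} gives
\begin{equation}\label{eq:A}
\m A+\m A^\top\succeq c\m I,\qquad\|\m A^{-1}\|\le C,\qquad\|\m A^{-1}\m K\m g-\bs\chi_k\|_{L^2}\le C/k .
\end{equation}
The last norm is taken with $\m K$ fixed. Its bound follows from the identity $\m A^{-1}\m K\m g-\bs\chi_k=\m A^{-1}[(\m K-\m K^\star)\m g+(\m A^\star-\m A)\bs\chi_k]$.

\begin{lemma}\label{lem:lin}
Let $\beta=\gamma\epsilon/(kr)=T^{-0.76}/k$. For $m<\tau$ we have $\|\m e^{m+1}-\m e^m\|\le C\gamma k$ and
\begin{equation}\label{eq:lin}
\m e^{m+1}=\m e^m-\beta\m L_m\m e^m-\gamma\m D\m e^m+\gamma\m b^m+\gamma\bs\zeta^m .
\end{equation}
Here $\m L_m$ and $\m b^m$ are determined before frame $m$, the matrix $\m L_m$ is symmetric, and
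\begin{gather*}
c\,\m L\otimes\m I\preceq\m L_m\preceq\m L\otimes\m I,\qquad\|\m b^m\|\le Ck(\|\m e_\perp^m\|+\epsilon^2),\\
\E_m\bs\zeta^m=\m 0,\qquad\Big\|\bs\zeta_i^m-\frac14\sum_{t\in\text{\rm frame }m}\m K_i\m g_i(\m w_i^t)\Big\|\le\frac Ck .
\end{gather*}
\end{lemma}
\begin{proof}
The step in \eqref{eq:main} has norm at most $C\gamma k\le r/3$. Since $\|\m e^0\|,\|\m e^m\|\le r/3$, the projection is inactive.

Fix a link and a coordinate $\ell$. Put $a_i=[\m v_i]_\ell/r$ and $\Delta=[\m v_i-\m v_j]_\ell$, so that $|\Delta|\le r\le\epsilon$. We use $\varphi_{\rm c}(x)=\varphi_{\rm c}'(0)x+O(x^2)$ and sum over the four phases. The corresponding consensus term has conditional mean
\[
\frac14\sum_t\sin(a_i+\tfrac{\pi t}2)\,\varphi_{\rm c}\big(\Delta-\epsilon\cos(a_j+\tfrac{\pi t}2)\big)=-\frac{\epsilon\,\varphi_{\rm c}'(0)}2\sin(\Delta/r)+O(\epsilon^2).
\]
Let $\m L_m$ be the Laplacian that gives this link and coordinate the weight $\frac12\varphi_{\rm c}'(0)\sin(\Delta/r)/(\Delta/r)$, defined by continuity at $\Delta=0$. The weight is symmetric in $i,j$ and lies in $[c,1]$.

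For the innovation term, $\hat{\m w}_i^t(\m v_i)-\m w_i^t$ is determined before the frame and has norm at most $C\epsilon$. Its average over the frame is $(-\m h_i^\top\m e_i^m,\ \m P_i(\m e_i^m-\m e_j^m)_{j\in\Omega_i})$. Also, $\E\m g_i(\m w_i)=\m 0$ by symmetry. By Taylor's formula, the frame average of the innovation term has conditional mean
\[
-\m K_i\E[\partial_1\m g_i(\m w_i)]\m h_i^\top\m e_i^m+O(k\|\m e^m_\perp\|+k\epsilon^2).
\]
Collect the remainders in $\m b^m$, and let $\gamma\bs\zeta^m$ be the step minus its conditional mean. The last bound of the lemma holds because the consensus term is $O(1/k)$, and replacing $\hat{\m w}_i^t$ by $\m w_i^t$ changes the innovation term by $O(k\epsilon)$.
\end{proof}

\begin{lemma}\label{lem:stay}
We have $\PP(\tau<m_1)\le CT^{-0.18}$ and $\sum_m\|\m e_\perp^m1_{\{m<\tau\}}\|_{L^2}\le Ck^2T^{0.48}$.
\end{lemma}
\begin{proof}
Let $m<\tau$. By \eqref{eq:A}, $\langle\m e,\m D\m e\rangle\ge c\|\bar{\m e}\|^2-Ck\|\m e\|\|\m e_\perp\|$. Moreover, $\langle\m e,\m L_m\m e\rangle\ge c\|\m e_\perp\|^2$. Since $\beta/(\gamma k^2)\to\infty$ and $\epsilon^4\le\gamma$, equation \eqref{eq:lin} and Young's inequality give
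\[
\E_m\langle\m e^m,\m e^{m+1}-\m e^m\rangle\le-c\gamma\|\m e^m\|^2+C\gamma^2k^2 .
\]
Expanding $\|\cdot\|^{2q}$ to second order and using the bound on the step, we obtain
\[
\E_m\|\m e^{m+1}\|^{2q}-\|\m e^m\|^{2q}\le-c\gamma\|\m e^m\|^{2q}+C\gamma^2k^2\|\m e^m\|^{2q-2}+C(\gamma k)^{2q}\le C\gamma(\gamma k^2)^q .
\]
Sum this over $m<\tau$ and use \eqref{eq:pm}. The result is $\E\|\m e^\tau\|^{2q}\le CT\gamma(\gamma k^2)^q$, whence
\[
\PP(\|\m e^\tau\|>r/3)\le CT^{0.1}(k^2T^{-0.02})^q .
\]
Taking $q=15$ and adding the probability in Lemma~\ref{lem:learn} proves the first claim.

For the second claim, project \eqref{eq:lin} onto the disagreement subspace. There $\m I-\beta\m L_m$ has norm at most $1-c\beta$. We also have $\|\m b^m-\m D\m e^m\|\le Ckr$ and $\|\bs\zeta^m\|\le Ck$. Hence $d_m=\E[\|\m e_\perp^m\|^21_{\{m<\tau\}}]$ satisfies
\[
d_{m+1}\le(1-c\beta)d_m+C\gamma^2k^2(r^2/\beta+1).
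\]
As $r^2\le\beta$, this gives $d_m\le(1-c\beta)^mr^2+Ck^3T^{-1.04}$. Thus $\sum_m\sqrt{d_m}\le Cr/\beta+Ck^{3/2}T^{0.48}$, where $r/\beta=kT^{0.32}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mse}]
Add the $N$ blocks of \eqref{eq:lin}. The Laplacian term cancels, and the blocks of $\m D\m e^m$ sum to $\m A\m e_i^m+O(k\|\m e^m_\perp\|)$. So, for $m<\tau$,
\begin{equation}\label{eq:PR}
\m e_i^m=\m A^{-1}\sum_j\bs\zeta_j^m-\frac N\gamma\m A^{-1}(\bar{\m e}^{m+1}-\bar{\m e}^m)+O(k\|\m e_\perp^m\|+k\epsilon^2).
\end{equation}
Let $\bar{\bs\chi}^m$ be the average of $\bs\chi(\m w^t)$ over frame $m$. We claim that
\begin{equation}\label{eq:epoch}
\max_{n\le m_1}\Big\|\sum_{m<n}(\m e_i^m-\bar{\bs\chi}^m)\Big\|_{L^2}=o(\sqrt T).
\end{equation}

First consider the indices $m<\min\{n,\tau\}$. The vectors $\m A^{-1}\sum_j\bs\zeta_j^m-\bar{\bs\chi}^m$ are martingale differences. By Lemma~\ref{lem:lin} and \eqref{eq:A}, their conditional second moments are at most $C(k^{-2}+\|\bs\chi_k-\bs\chi\|_{L^2}^2)\to0$. They contribute $o(\sqrt T)$. The second term of \eqref{eq:PR} telescopes to at most $Cr/\gamma=CT^{0.46}$. By Lemma~\ref{lem:stay}, the third term contributes at most $Ck^3T^{0.48}+CkT^{0.4}$.

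Next consider $\tau\le m<n$, and write $\pi_k=\PP(\tau<m_1)$. The projection ensures $\|\m e_i^m\|\le r+\|\m e^0\|$, and the vectors $\bar{\bs\chi}^m1_{\{m\ge\tau\}}$ are martingale differences. These indices contribute at most
\[
Tr\,\pi_k^{1/2}+T\|\m e^0\|_{L^4}\,\pi_k^{1/4}+C(T\pi_k)^{1/2}\le C\big(T^{0.47}+kT^{0.455}+T^{0.41}\big).
\]
This proves \eqref{eq:epoch}.

Epoch lengths double, so the sum of $\m e_i^m-\bar{\bs\chi}^m$ over all frames completed before $t$ has $L^2$ norm $o(\sqrt t)$. Let $t'$ be the number of slots in these frames. Only $O(2^k/k)$ slots of epoch $k$ lie outside frames, so $t'/t\to1$. Thus $\m x_i^t-\ths$ is within $o(t^{-1/2})$, in $L^2$, of the average of $\bs\chi(\m w^s)$ over those $t'$ slots. The mean squared distance from this average to the average over all $t$ slots is $(1/t'-1/t)\Tr\m S^\star=o(1/t)$. This is \eqref{eq:exp}. The other claims follow because the $\bs\chi(\m w^s)$ are i.i.d.\ with mean zero and covariance $\m S^\star$.
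\end{proof}

\subsection{Optimality of the constant}\label{sub:low}
In this subsection all entries are selected, so $\m w$ contains every noise in the network. We write $\E_{\bs\theta}$ when the true parameter is $\bs\theta$. A distributed estimator has \emph{consistent messages} at $\bs\theta$ if
\begin{equation}\label{eq:cons}
\frac1t\sum_{s<t}\sum_j\E_{\bs\theta}\|\m u_j^s-\bs\theta\|^2\to0 .
\end{equation}
Our estimator has this property by Theorem~\ref{th:as}. So does every estimator that broadcasts its estimates and has a finite MSE tending to zero, whatever nonlinearities and gains it uses.

\begin{myassump}\label{as:low}\textbf{Nondegeneracy:}
\begin{enumerate}
\item The vector $\m w$ has finite Fisher information;
\item For some $\sigma>0$, $\m w$ is obtained from a random vector $\m w'$ by adding independent $\mathcal N(0,\sigma^2)$ variables, also independent of $\m w'$, to all link noise entries;
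\item For some $\kappa_0\in(0,1)$, the law of $\m w'$ is at least $\kappa_0$ times the product of the laws of $\m w_1',\dots,\m w_N'$.
\end{enumerate}
\end{myassump}

Condition 2 says that receivers have some thermal noise, however weak. Condition 3 excludes rigid relations between the noises of different agents. Any law can be brought into this class by mixing in a small multiple of the product of its marginals and adding a small Gaussian vector.

\begin{theorem}[Lower bound]\label{th:low}
Let Assumptions~\ref{as:net}--\ref{as:low} hold. Consider any distributed estimator, possibly designed with knowledge of the graph, all $\m h_j$ and the noise law. For every agent $i$ and Lebesgue-almost every $\bs\theta$ at which the messages are consistent,
\begin{equation}\label{eq:low}
\limsup_{t\to\infty}\,t\,\E_{\bs\theta}\|\m x_i^t-\bs\theta\|^2\ge\Tr\m S^\star .
\end{equation}
If the score is additive, then \eqref{eq:low} holds for almost every $\bs\theta$ without \eqref{eq:cons} and without conditions 2 and 3 of Assumption~\ref{as:low}.
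\end{theorem}

An exceptional set is unavoidable, as constant estimators show. The reason behind the theorem is that consistent messages carry only $o(t)$ nats of information about the noises. The next lemma shows that this is too little to evaluate a sum of products of quantities held by different agents.

\begin{lemma}\label{lem:two}
Let $X=(X_s)_{s\le n}$ and $Y=(Y_s)_{s\le n}$ consist of $2n$ independent random elements. Suppose that $X$ and $Y$ are also conditionally independent given a random element $\Pi$. Let $a_s=a(X_s)$ and $b_s=b(Y_s)$ have mean zero and absolute value at most one. Then
\[
\E\Big(\E\Big[\sum_sa_sb_s\,\Big|\,\Pi,X\Big]\Big)^2\le20\,I(X,Y;\Pi).
\]
\end{lemma}
\begin{proof}
We reveal $X$ forwards and $Y$ backwards, a standard device in interactive information theory. Put
\[
\hat a_s=\E[a_s|\Pi,X_{<s}],\qquad\hat b_s=\E[b_s|\Pi,Y_{>s}],\qquad d_s=(a_s-\hat a_s)(b_s-\hat b_s).
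\]
Given $\Pi$, the expectation of a product factors into an $X$ part and a $Y$ part. This gives $\E[d_s|\Pi,X]=0$, and $\E[d_sd_l]=0$ for $l\ne s$. It also gives $\E[d_sa_lb_l]=0$ for $l\ne s$: the $X$ part vanishes if $l<s$, and the $Y$ part vanishes if $l>s$. The products $a_sb_s$ are orthogonal by independence. Hence the variables $a_sb_s-d_s=a_s\hat b_s+\hat a_s(b_s-\hat b_s)$ are orthogonal, and the left side of the claim is at most
\[
\E\Big(\sum_s(a_sb_s-d_s)\Big)^2=\sum_s\E(a_sb_s-d_s)^2\le\sum_s\big(8\,\E\hat a_s^2+2\,\E\hat b_s^2\big).
\]
Pinsker's inequality and the chain rule give $\sum_s\E\hat a_s^2\le2\sum_sI(X_s;\Pi,X_{<s})=2I(X;\Pi)$. In the same way, $\sum_s\E\hat b_s^2\le2I(Y;\Pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
Suppose that the claim fails. Then there are $R<\Tr\m S^\star$, an integer $t_0$ and a bounded Borel set $\Theta$ of positive measure such that $t\,\E_{\bs\theta}\|\m x_i^t-\bs\theta\|^2\le R$ for all $\bs\theta\in\Theta$ and $t\ge t_0$. When \eqref{eq:cons} is assumed, Egorov's theorem lets us take it to be uniform on $\Theta$. Draw the true parameter $\vth$ uniformly from $\Theta$, independently of the noise, and put $\m Z_t=\sqrt t(\m x_i^t-\vth)$. Define
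\[
\m f_t(\m w)=t^{-1/2}\sum_{s<t}\big(\E[\m Z_t|\m w^s=\m w]-\E\m Z_t\big).
\]
The Cauchy--Schwarz and Bessel inequalities give
\[
\E\|\m f_t\|^2\le\sum_{s<t}\E\big\|\E[\m Z_t|\m w^s]-\E\m Z_t\big\|^2\le R .
\]
Along a subsequence, $\m f_t$ converges weakly in $L^2$ to some $\m f$ with $\E\|\m f\|^2\le R$. We show that $\E\|\m f\|^2\ge\Tr\m S^\star$, which is a contradiction.

\emph{Step 1: $\E[\m f\bs\psi^\top]=\m I$.} Let $\bs\Lambda_t=t^{-1/2}\sum_{s<t}\bs\psi(\m w^s)$. Along a further subsequence, $(\m Z_t,\bs\Lambda_t)\Rightarrow(\m Z,\bs\Lambda)$, where $\bs\Lambda\sim\mathcal N(\m 0,\m J)$ and $\E\|\m Z\|^2\le R$. The sequence $\m Z_t$ is bounded in $L^2$ and $\|\bs\Lambda_t\|^2$ is uniformly integrable. Hence
\[
\E[\m f\bs\psi^\top]=\lim\E[\m f_t\bs\psi^\top]=\lim\E[\m Z_t\bs\Lambda_t^\top]=\E[\m Z\bs\Lambda^\top].
\]
Fix $\m d\in\R^M$, and let the observations be generated with the parameter $\vth+\m d/\sqrt t$ instead. The law of $\m Z_t-\m d$ then differs from the original law of $\m Z_t$ by at most $|\Theta\triangle(\Theta+\m d/\sqrt t)|/|\Theta|\to0$ in total variation. By Appendix A, the law of $\m Z-\m d$ under the weight $\exp(\m d^\top\bs\Lambda-\frac12\m d^\top\m J\m d)$ is therefore the law of $\m Z$. Taking means,
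\[
\E\big[\m Z\exp(\m d^\top\bs\Lambda-\tfrac12\m d^\top\m J\m d)\big]=\E\m Z+\m d .
\]
Differentiation at $\m d=\m 0$ gives $\E[\m Z\bs\Lambda^\top]=\m I$. If the score is additive, Remark~\ref{rem:CR}(b) now completes the proof.

\emph{Step 2: reduction to products.} Let $\mathsf P$ be the law of $\m w$, and let $\mathsf Q$ be the product of the laws of the $\m w_j$. Assumption~\ref{as:low} gives $\mathsf P\ge\kappa_0\mathsf Q$, so $\m f\in L^2(\mathsf Q)$. Also $\mathsf P\ll\mathsf Q$, since $\mathsf P$ has a density. It suffices to prove that
\begin{equation}\label{eq:orth}
\int\m f\rho\,d\mathsf Q=\m 0\qquad\text{for }\rho(\m w)=\prod_{j\in V}\phi_j(\m w_j),
\end{equation}
whenever $V$ contains at least two agents and the $\phi_j$ are bounded, Lipschitz and of mean zero. Indeed, such products span a dense subspace of the orthogonal complement, in $L^2(\mathsf Q)$, of the sums of single-agent functions. So \eqref{eq:orth} implies $\m f=\sum_j\m f_j(\m w_j)$ with $\m f_j\in L^2$, $\mathsf Q$-a.s.\ and hence $\mathsf P$-a.s. Step 1 and Remark~\ref{rem:CR}(a) then give $\m f\in\overline{\mathcal C}$, and so $\E\|\m f\|^2\ge\Tr\m S^\star$.

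We may assume $|\phi_j|\le1/2$. Fix $\sigma_1\in(0,\sigma)$ and split off part of the thermal noise:
\[
\bs\xi_{jl}^s=\tilde{\bs\xi}_{jl}^s+\sigma_1\bs\eta_{jl}^s .
\]
Here the $\bs\eta_{jl}^s$ are independent standard Gaussian vectors, independent of the remaining noise $\tilde{\m w}^s$. The law $\tilde{\mathsf P}$ of $\tilde{\m w}^s$ and the product $\tilde{\mathsf Q}$ of its agent marginals satisfy $\tilde{\mathsf P}\ge\kappa_0\tilde{\mathsf Q}$. We may thus use i.i.d.\ Bernoulli$(\kappa_0)$ variables $\iota_s$, drawing $\tilde{\m w}^s$ from $\tilde{\mathsf Q}$ if $\iota_s=1$ and from $(\tilde{\mathsf P}-\kappa_0\tilde{\mathsf Q})/(1-\kappa_0)$ otherwise.

Given $\iota_s=1$, the vector $\m w^s$ has law $\mathsf Q$. Since $\m Z_t$ is a function of $\vth$ and $(\m w^s)_{s<t}$,
\begin{equation}\label{eq:mix}
\kappa_0\int\m f_t\rho\,d\mathsf Q=\E\Big[\m Z_t\,t^{-1/2}\sum_{s<t}\iota_s\rho(\m w^s)\Big].
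\end{equation}
Let $\tilde\rho=\prod_{j\in V}(\phi_j-\E\phi_j(\tilde{\m w}_j))$ and $H_t=\sum_{s<t}\iota_s\tilde\rho(\tilde{\m w}^s)$. The variables $\iota_s(\rho(\m w^s)-\tilde\rho(\tilde{\m w}^s))$ are i.i.d.\ with mean zero. Their $L^2$ norm is at most $C\sigma_1$, with $C$ independent of $\sigma_1$. Hence \eqref{eq:mix} is within $C\sigma_1\sqrt R$ of $t^{-1/2}\E[\m Z_tH_t]$. As $\sigma_1$ is arbitrary, \eqref{eq:orth} follows once we show $\E[\m Z_tH_t]=o(\sqrt t)$ for each fixed $\sigma_1$.

\emph{Step 3: the information bound.} Choose $j_0\in V\setminus\{i\}$. Let $\mathcal O$ consist of $\vth$, all $\iota_s$, and those $\tilde{\m w}^s$ with $\iota_s=0$. For the slots $s<t$ with $\iota_s=1$, put $Y_s=\tilde{\m w}_{j_0}^s$ and $X_s=(\tilde{\m w}_j^s)_{j\ne j_0}$. Given $\mathcal O$, these elements are independent, and $H_t=\sum_sa(X_s)b(Y_s)$ with $a,b$ as in Lemma~\ref{lem:two}.

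Let $\Pi$ be the collection of the vectors $\Pi_{jl}^s=\m u_l^s-\sigma_1\bs\eta_{jl}^s$, over all $s<t$, all $j$ and all $l\in\Omega_j$. Then $\m y_{jl}^s=\Pi_{jl}^s-\tilde{\bs\xi}_{jl}^s$. So the data of agent $j$ before slot $s$ are a function of $\vth$, the earlier part of $\Pi$, and its own earlier noises $\tilde{\m w}_j$. In particular, $\m Z_t$ is a function of $(\mathcal O,\Pi,X)$.

The conditional density of $\Pi$ given $(\mathcal O,X,Y)$ is a product of Gaussian densities centered at the messages. For fixed $\mathcal O$ and $\Pi$, each factor depends only on $X$ or only on $Y$. Hence $X$ and $Y$ are independent given $(\mathcal O,\Pi)$. Mutual information is at most the mean relative entropy with respect to any reference law that depends only on $\mathcal O$. Taking the reference under which all $\Pi_{jl}^s$ are independent $\mathcal N(\vth,\sigma_1^2\m I)$ vectors, we get
\[
I(X,Y;\Pi\,|\,\mathcal O)\le\frac1{2\sigma_1^2}\sum_{s<t}\sum_j\sum_{l\in\Omega_j}\E\|\m u_l^s-\vth\|^2=o(t).
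\]
Lemma~\ref{lem:two}, applied conditionally on $\mathcal O$, gives $\E(\E[H_t|\mathcal O,\Pi,X])^2=o(t)$. By the Cauchy--Schwarz inequality, $\E[\m Z_tH_t]=o(\sqrt t)$.
\end{proof}

\section{Analytical examples}\label{sec:ex}
We take $M=1$ and $h_i=1$. The examples show that $S^\star$ can be equal to, below, or above the Cram\'er--Rao bound of a fusion center that receives all the observations $z_i^t$.

\textbf{Example 1:} Take $N=8$ independent sensing noises with density proportional to $(1+|n|)^{-2.05}$, as in the examples of \cite{VJBK}, and select nothing. The variance is infinite, and $J_{\rm o}=2.05^2\cdot1.05/3.05$. By Theorem~\ref{th:mse}, $t\,\E(x_i^t-\theta^\ast)^2\to1/(8J_{\rm o})\approx0.0864$, which is the fusion center's bound. This holds on every connected graph and for every link noise allowed by Assumption~\ref{as:noise}.

\textbf{Example 2:} Take $N=2$. Let $(n_1,\xi_{12})$ and $(n_2,\xi_{21})$ be independent, each with the Student density proportional to
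\[
\Big(1+\frac{n^2-2\varrho n\xi+\xi^2}{2(1-\varrho^2)}\Big)^{-2},\qquad|\varrho|<1 .
\]
All four noises have infinite variance. The Fisher information for a shift of $n$ is $3/5$ for the marginal law and $2/(3(1-\varrho^2))$ for the pair. The fusion center's bound is thus $5/6$, whereas selecting the link noises gives $S^\star=\frac34(1-\varrho^2)$. Each agent outperforms the fusion center, by an unbounded factor as $|\varrho|\to1$. The score is additive, so this constant is optimal among all distributed estimators.

\textbf{Example 3:} Take $N=2$, with independent standard Gaussian link noises that are independent of the sensing noises. Let $p_{\rm o}$ be the standard Cauchy density, and let $(n_1,n_2)$ have density
\[
p_{\rm o}(n_1)p_{\rm o}(n_2)\big(1+\tfrac12a(n_1)a(n_2)\big),\qquad a(n)=\frac{1-n^2}{1+n^2}.
\]
Both $a$ and $a'$ have mean zero under $p_{\rm o}$, and Assumption~\ref{as:low} holds with $\kappa_0=1/2$. The score is
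\[
\psi=\psi_0-\frac{a'(n_1)a(n_2)+a(n_1)a'(n_2)}{2+a(n_1)a(n_2)},\qquad\psi_0=\sum_{i=1}^2\frac{2n_i}{1+n_i^2}.
\]
The difference $\psi-\psi_0$ is nonzero and orthogonal to every square-integrable function of one agent's noise. Also $\psi_0\in\mathcal C$ and $\E\psi_0^2=1$. Every $F\in\mathcal C$ has $\E[F\psi_0]=\E[F\psi]=1$, so $S^\star=1$. The fusion center's bound is $1/\E\psi^2<1$. By Theorem~\ref{th:low}, no estimator with consistent messages attains it on a parameter set of positive measure.

\section{Conclusion}\label{sec:con}
We replaced the MSE rate $O(t^{-\kappa})$ of \cite{VJBK} by the exact asymptotics $(\Tr\m S^\star+o(1))/t$, using an estimator that learns its innovation nonlinearity and encodes its iterate in a small oscillation. The constant is optimal among all distributed estimators when the score is additive. Under Assumption~\ref{as:low}, it is optimal among those with consistent messages. We have not determined the optimal constant for non-additive scores outside these conditions. The transient of the estimator may also be long, and good finite-time tuning remains to be studied.

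\section*{Appendix}
\subsection*{A. Two facts from asymptotic statistics}
Suppose that $\m w$ has finite Fisher information. The family of laws obtained by shifting each $n_j$ by $\m h_j^\top\m d$ is then differentiable in quadratic mean at $\m d=\m 0$, with score $\bs\psi$. By \cite[Theorem 7.2]{vdV}, $\E\bs\psi=\m 0$, and the log-likelihood ratio of $t$ samples under the shift $\m d/\sqrt t$ against no shift is
\[
\m d^\top\bs\Lambda_t-\tfrac12\m d^\top\m J\m d+o_{\PP}(1).
\]
The two sequences of laws are therefore contiguous. Adjoining the independent variable $\vth$ does not change the likelihood ratio.

Suppose also that $(\m Z_t,\bs\Lambda_t)\Rightarrow(\m Z,\bs\Lambda)$ without the shift. Le Cam's third lemma \cite[Theorem 6.6]{vdV} then states that, under the shift, $\m Z_t$ converges in distribution to the law $B\mapsto\E[1_B(\m Z)\exp(\m d^\top\bs\Lambda-\frac12\m d^\top\m J\m d)]$.

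\subsection*{B. Proof of Lemma~\ref{lem:lyap}}
Write $x=\|\m e^s\|$ and $U_s=U(\m e^s)=\sinh x\,\tanh(x/2)$. The drift hypothesis gives
\[
\langle\nabla U(\m e^s),\E[\m a^s|\mathcal F_s]\rangle\ge c\sinh x\,\min\{1,x\}\ge c\,U_s .
\]
We have $\|\nabla U\|^2=U(U+2)$ and $\|\nabla^2U\|\le U+1$, so $\|\nabla^2U^q\|\le C(U^q+U^{q-1})$. For $\eta\le1$, the identity $U(\m e)=2\sinh^2(\|\m e\|/2)$ and the addition formula show that $U\le C(U_s+\eta^2)$ on the segment from $\m e^s$ to $\m e^{s+1}$. Taylor's formula now yields
\[
\E[U_{s+1}^q|\mathcal F_s]\le(1-c\eta)U_s^q+C\eta^2\big(U_s^q+U_s^{q-1}+\eta^{2q-2}\big).
\]
By Young's inequality, $C\eta U_s^{q-1}\le\frac c4U_s^q+C''\eta^q$. For small $\eta$ the right side of the display is thus at most $(1-c\eta/2)U_s^q+C\eta^{q+1}$. Iterating proves the lemma. \qed

\subsection*{C. Proof of Lemma~\ref{lem:app}}
Fix $\varepsilon>0$ and take $\m F\in\mathcal C$ with $\E\|\m F\|^2<\Tr\m S^\star+\varepsilon$. Since $\m w$ is symmetric, replacing every $\m F_i$ by its odd part preserves $\mathcal D(\m F)$ and does not increase the norm of $\m F$.

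We approximate each odd $\m F_i$ in three steps. First multiply it by an even smooth cutoff of large radius. Then extend it periodically, with period $2\pi n$ in each coordinate for a large integer $n$. Finally take a Fej\'er mean of high order. In each step the functions and their first derivatives converge boundedly and pointwise, so the $L^2$ norm and $\mathcal D$ converge. The result is a finite combination of sines with rational frequencies.

After multiplying by the inverse of $\mathcal D$, we obtain a matrix $\m K_0$ with
\[
\m K_0\m B^\top=\m I,\qquad\E\|\m K_0\m g\|^2<\Tr\m S^\star+\varepsilon .
\]
Padded with zeros, the same matrix works for all large $k$. Hence $\m B\m B^\top\succeq\|\m K_0\|^{-2}\m I$. Since $\bs\Gamma+\lambda\m I\preceq2\m I$, one choice of $\varepsilon$ gives $\m A^\star\succeq c\m I$.

By the Gauss--Markov theorem, $(\m A^\star)^{-1}\m K^\star$ minimizes $\Tr[\m K(\bs\Gamma+\lambda\m I)\m K^\top]$ subject to $\m K\m B^\top=\m I$. Thus $\bs\chi_k\in\mathcal C$ and
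\[
\E\|\bs\chi_k\|^2\le\Tr\m S^\star+\varepsilon+N\lambda\|\m K_0\|_F^2 .
\]
Letting $k\to\infty$ and then $\varepsilon\to0$ shows that $\E\|\bs\chi_k\|^2\to\E\|\bs\chi\|^2$. Since $\bs\chi$ has least norm in the convex set $\overline{\mathcal C}$, we conclude that $\E\|\bs\chi_k-\bs\chi\|^2\le\E\|\bs\chi_k\|^2-\E\|\bs\chi\|^2\to0$. \qed

\end{document}
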